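# A Primal-Dual Linesearch Method Optimal up to Logarithms for Every Second-Difference Class of Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study unconstrained minimization of a convex function that has a minimizer in a given Euclidean ball and whose second differences are bounded by a function $\omega$ of the increment. The bound may be anisotropic, non-Euclidean, or nonsmooth. The oracle complexity of every such class, in every dimension, is expressed through one geometric quantity, up to powers of the logarithm of the relative accuracy. A single deterministic primal-dual method with linesearch attains this complexity with no information about $\omega$. The matching lower bound holds for randomized methods that know $\omega$ and may minimize exactly over subspaces of bounded dimension. Only oracle calls are counted.

Universal methods [2, 3] free the user from knowing how smooth the objective is. Guminov, Nesterov, Dvurechensky, and Gasnikov [1] built such a method from two linesearches per iteration and studied the primal-dual properties of this scheme. They started from a discrepancy. By a result of Nemirovski, low-dimensional minimization cannot improve the worst-case rate on the standard smooth convex class, yet conjugate gradient methods are usually faster than fixed-step ones. For quadratics the explanation is known: conjugate gradients adapt to the whole spectrum of the Hessian [4], so they are efficient on classes much narrower than the standard one. The guarantees of [1–3], by contrast, depend on the smoothness in the worst direction. This raises two questions. Can one method be nearly optimal however smoothness is measured? Is there a smoothness class on which exact linesearch gives a substantial worst-case gain? For convex classes defined by a bound on second differences and a Euclidean bound on the solution, we show that the answers are yes and no, respectively, up to logarithmic factors.

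Universality has been extended to sums of Hölder terms [5], to unknown growth [6], and to an arbitrary curvature bound depending on the length of the increment [7]. These results are isotropic, and on their classes they are sharper than ours by logarithmic factors. Decay of the Hessian spectrum was exploited in [8] for quadratics and for functions with Lipschitz Hessian. Problems with a known small block of nonsmooth variables were solved in [9] by nesting a cutting-plane method and an accelerated method, which multiplies their complexities. Optimality across dimensions is the subject of [10]. Lower bounds for the standard Lipschitz and Hölder classes are given in [11–13]. Our lower bound uses the local smoothing of a maximum from [12] and random signs as in [11, 13].

We consider the problem

$$f(x)\to\min_{x\in\mathbb R^n},$$

where $f:\mathbb R^n\to\mathbb R$ is convex and has a minimizer $x_*$. Put $f_*=f(x_*)$. The norm $\|\cdot\|$ is Euclidean, and $\Pi_E$ is the orthogonal projector onto $E$. A first-order call returns $f(x)$ and one subgradient. All constants in $O(\cdot)$ are absolute.

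A *majorant* is an even convex function $\omega:\mathbb R^n\to[0,\infty)$ with $\omega(0)=0$ and $\omega(2h)\le4\omega(h)$. The class $\mathcal F(\omega,R)$ consists of the convex functions that have a minimizer with $\|x_*\|\le R$ and satisfy

$$f(x+h)+f(x-h)-2f(x)\le\omega(h)\qquad\text{for all }x,h.\tag{1}$$

The conditions on $\omega$ lose no generality. The supremum of the left-hand side of (1), over $x$ and over any family of convex functions, is a majorant whenever it is finite. Indeed, it is even and convex in $h$, and a second difference with step $2h$ is a sum of four second differences with step $h$. Every majorant satisfies

$$t\,\omega(h)\le\omega(th)\le4t^2\omega(h),\qquad t\ge1.\tag{2}$$

For an accuracy $\varepsilon>0$, let $N_*=N_*(\omega,R,\varepsilon)$ be the least integer $N\ge1$ for which some subspace $W$ of codimension at most $N$ satisfies

$$\omega(h)\le\frac{\varepsilon}{N}\qquad\text{for all }h\in W\text{ with }\|h\|\le\frac{R}{N^{3/2}}.\tag{3}$$

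Thus $N$ directions may be discarded, and smoothness in the remaining ones matters at a single scale. With $W=\mathbb R^n$ this is, up to constants, the quantity used in [7]. We also set

$$\Omega=\max_{\|h\|\le R}\omega(h),\qquad\Lambda=\ln\Big(3+\frac\Omega\varepsilon\Big).$$

Taking $W=\{0\}$ or $W=\mathbb R^n$ gives $N_*\le\min\{n,\,1+(\Omega/\varepsilon)^2\}$. In particular, $\ln(2N_*)=O(\Lambda)$.

The method has three ingredients. The first is a linesearch $\mathrm{LS}(a,b,\eta)$. It returns a point $y\in[a,b]$ and an affine function $l\le f$, which is a convex combination of linearizations of $f$, such that

$$f(y)\le f(a),\qquad l\ge f(y)-\eta\ \text{ on }[a,b].\tag{4}$$

Lemma 1 below implements it by bisection.

The second is a center of a convex set $K$. For $\sigma>0$, a vector $v$, and a nonsingular matrix $B$, define

$$\Psi(v,B)=\frac{\|v\|^2+\|B\|_F^2}{2\sigma^2}-\ln\Big|\det\frac B\sigma\Big|-\frac n2\ \ge\ \frac{\|v\|^2}{2\sigma^2}.$$

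This is the relative entropy of the Gaussian law $\mathcal N(v,BB^T)$ with respect to $\mathcal N(0,\sigma^2I)$. A pair $(v,B)$ is *feasible* for $K$ if the ellipsoid $\{v+Bz:\|z\|\le1\}$ lies in $K$. Let $\Psi(K)$ be the infimum over feasible pairs, so that $\Psi(\mathbb R^n)=0$. A *$\sigma$-center* of $K$ is the vector $v$ of any feasible pair with $\Psi(v,B)\le\Psi(K)+1/100$. For a polyhedron, one may take $B$ positive definite and find a center by solving a convex log-determinant problem. No oracle calls are needed for this.

The third is a computable gap. For the current point $x$ and a finite collection $\mathcal L$ of affine minorants of $f$, let

$$\Gamma=f(x)-\min_{\|z\|\le R}\ \max_{l\in\mathcal L}l(z)\ \ge\ f(x)-f_*.$$

We call the following scheme the method of conjugate directions and ellipsoids (CDE). In it, $\Gamma$ always refers to the current $x$ and $\mathcal L$.

**Algorithm 1: CDE**

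**Input:** radius $R$, accuracy $\varepsilon$
**Output:** $x$

1: $x=0$, $\mathcal L=\{\text{a linearization of }f\text{ at }0\}$, $N=2$
2: **while** $\Gamma>\varepsilon$ **do**
3: $\quad\delta=\Gamma/2$, $\ \eta=\delta/N$, $\ \sigma=R/\sqrt N$, $\ \tau=\delta/(4\sigma)$, $\ E=\{0\}$, $\ K=\mathbb R^n$
4: $\quad$**while** $\Gamma>\delta$ and $\dim E<N$ **do**
5: $\qquad v=$ a $\sigma$-center of $K$
6: $\qquad(y,l)=\mathrm{LS}(x,v,\eta)$, $\ g=\nabla l$, add $l$ to $\mathcal L$
7: $\qquad$**if** $\operatorname{dist}(g,E)\le\tau$ **then** $\quad\triangleright$ cut
8: $\qquad\quad x=y$, $\ K=K\cap\{z:\langle g,z-v\rangle\le0\}$
9: $\qquad$**else** $\quad\triangleright$ conjugate step
10: $\qquad\quad e=(g-\Pi_Eg)/\|g-\Pi_Eg\|$
11: $\qquad\quad(x,l')=\mathrm{LS}(y,\,y-24\sigma e,\,\eta)$
12: $\qquad\quad E=E+\operatorname{span}\{g-\nabla l'\}$
13: $\qquad$**end if**
14: $\quad$**end while**
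15: $\quad$**if** $\Gamma>\delta$ **then** $N=2N$
16: **end while**

A pass of the outer loop is called a stage, and a pass of the inner loop an iteration. The two linesearches play the same roles as in [1], with two changes. First, the descent direction is orthogonal to earlier differences of subgradients. This is the conjugacy condition. It is related to Shor's $r$-algorithm [14] and to the rule of [15] that an unsuccessful step should reveal a direction of large curvature. Second, $v$ comes from a regularized form of the inscribed ellipsoid method [16] instead of an estimating sequence. Control by the gap is borrowed from level methods [3, 17].

The main results are an upper bound for CDE and a lower bound for all methods.

**Theorem 1.** *Let $\omega$ be any majorant and $f\in\mathcal F(\omega,R)$. Then* CDE *stops after $O(N_*\Lambda^3)$ iterations and $O(N_*\Lambda^4)$ first-order calls, including those made in linesearches. Its output satisfies $f(x)-f_*\le\Gamma\le\varepsilon$.*

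For the lower bound we allow a stronger oracle. A query to the *$d$-dimensional oracle* is a nonempty closed convex polyhedron $X$ of dimension at most $d$, for example a segment, a ray, or an affine subspace. The oracle returns the least-norm minimizer $y$ of $f$ on $X$, together with $f(y)$ and $\partial f(y)$, or reports that there is no minimizer. The case $d=0$ covers first-order calls, and $d=1$ covers exact linesearch.

**Theorem 2.** *Fix a majorant $\omega$ on $\mathbb R^n$, numbers $R,\varepsilon>0$, and an integer $d\ge0$. Suppose that a randomized method, which may depend on all these data, makes at most $T$ calls to the $d$-dimensional oracle. Suppose that for every $f\in\mathcal F(\omega,R)$ it returns $\hat x$ with $f(\hat x)-f_*\le\varepsilon$ with probability at least $2/3$. Then, with an absolute constant $c>0$,*

$$(d+1)(T+1)\ge\frac{c\,N_*}{\ln^2(2N_*)}.$$

**Corollary.** *If some method solves the class $\mathcal F(\omega,R)$ with $T$ calls in the sense of Theorem* 2, *then* CDE *solves it with $O\big(\Lambda^6(d+1)(T+1)\big)$ first-order calls.*

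Hence knowledge of the smoothness, randomization, and exact low-dimensional minimization together save at most a polylogarithmic factor on any of these classes. No assumption on $n$ is made. Some logarithmic factor in Theorem 1 is necessary, since $N_*\le n$ while the Lipschitz class requires on the order of $n\ln(1/\varepsilon)$ calls as $\varepsilon\to0$ [11].

Let us compute $N_*$ in some cases. Suppose that $f(x)=F(Ax)$, where $F$ is convex and its subgradient is Hölder continuous with exponent $\nu\in[0,1]$ and constant $M$. Then (1) holds with $\omega(h)=2M\|Ah\|^{1+\nu}$. Let $s_1\ge s_2\ge\dots$ be the singular values of $A$, continued by zeros. By the Courant–Fischer theorem,

$$N_*=\min\Big\{N\ge1:\ \frac{2M(s_{N+1}R)^{1+\nu}}{N^{(1+3\nu)/2}}\le\varepsilon\Big\}.\tag{5}$$

This is the rate of [1, 2] with $s_1$ replaced by $s_{N+1}$, although the method has no access to $A$. Since $s_{N+1}\le\|A\|_F/\sqrt N$,

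$$N_*\le\Big\lceil\big(2M(\|A\|_FR)^{1+\nu}/\varepsilon\big)^{1/(1+2\nu)}\Big\rceil .$$

By Jensen's inequality, a majorant of this form with $\|A\|_F\le1$ applies to any average of convex losses $\varphi_i(\langle a_i,x\rangle)$ with $\|a_i\|\le1$ and with the same Hölder parameters. Up to logarithms, CDE therefore needs $\varepsilon^{-1}$ calls for Lipschitz losses and $\varepsilon^{-1/3}$ calls for smooth ones. The bounds of [1, 2] are $\varepsilon^{-2}$ and $\varepsilon^{-1/2}$.

If $\omega(h)=2M|h|^{1+\nu}$ for an arbitrary unknown norm $|\cdot|$, then (5) holds with $s_{N+1}$ replaced by the Gelfand number

$$\min_{\operatorname{codim}W\le N}\ \max_{h\in W,\ \|h\|\le1}|h|.$$

Moreover, intersecting the subspaces in (3) and applying (2) gives

$$N_*\Big(\sum_j\omega_j,\,R,\,\sum_j\varepsilon_j\Big)\le\sum_jN_*(\omega_j,R,\varepsilon_j).$$

So complexities add, even though the oracle evaluates only the sum. For example, let $f$ be an $L$-smooth convex function plus a Lipschitz convex function of $m$ unknown linear forms. Taking their common kernel as $W$ gives $N_*\le m+\lceil\sqrt{LR^2/\varepsilon}\,\rceil$. The Lipschitz constant enters only through $\Lambda$.

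The method also recovers primal solutions. Let $\phi$ be convex on a convex set $Z$, and consider the pair of problems

$$\phi(z)\to\min_{z\in Z,\ Az=b},\qquad f(x)=\max_{z\in Z}\{\langle x,Az-b\rangle-\phi(z)\}\to\min_{x\in\mathbb R^n}.$$

Assume that the maximum is attained at a point $z(x)$ and that the oracle returns the subgradient $Az(x)-b$.

**Theorem 3.** *Let the dual function $f$ satisfy* (1) *and have a minimizer with $\|x_*\|\le R/2$. When* CDE *stops, its data determine a convex combination $\bar z$ of the computed points $z(\cdot)$ such that*

$$f(x)+\phi(\bar z)\le\varepsilon,\qquad\|A\bar z-b\|\le2\varepsilon/R.$$

If $\phi$ is $\mu$-strongly convex, one can take $\omega(h)=\|A^Th\|^2/\mu$. Then $N_*$ is the least $N$ with $s_{N+1}^2R^2\le\mu\varepsilon N^2$. Thus, up to logarithms, the largest singular value in the primal-dual estimate of [1] is also replaced by $s_{N+1}$.

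We turn to the proofs. Call $g$ an *$a$-subgradient* at $y$ if $f(y+h)\ge f(y)-a+\langle g,h\rangle$ for all $h$. Let $g'$ be an $a'$-subgradient at the same point. Adding the inequality for $g$ at $h$ to the inequality for $g'$ at $-h$ and using (1), we obtain

$$\langle g-g',h\rangle\le\omega(h)+a+a'\qquad\text{for all }h.\tag{6}$$

Take $g'=0$ and $a'=f(y)-f_*$ in (6), and separately apply (1) at $x_*$. This gives

$$R\|g\|\le\Omega+a+f(y)-f_*,\qquad f(y)-f_*\le\omega(y-x_*).\tag{7}$$

In particular, $f(0)-f_*\le\Omega$, and the initial gap is at most $2\Omega$. Neither $f(x)$ nor $\Gamma$ ever increases. By (4), the vector $g$ in line 6 is an $\eta$-subgradient at $y$. Therefore, in every stage,

$$\varepsilon/2<\delta\le\Omega,\qquad\eta\le\delta/2,\qquad\|g\|\le3\Omega/R.\tag{8}$$

**Lemma 1.** *Conditions* (4) *can be met with at most $3+\log_2\big(1+(f(2b-a)-f_*)/\eta\big)$ first-order calls.*

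**Proof.** Let $\beta(t)$ be the inner product of $b-a$ with the subgradient returned at $a+t(b-a)$. If $\beta(0)\ge0$, return $a$ with its linearization. Otherwise, if $\beta(1)\le0$, return $b$ with its linearization.

In the remaining case, bisect $[0,1]$, keeping $\beta(t_-)<0\le\beta(t_+)$, until $(t_+-t_-)\beta(1)\le\eta$. Let $y$ be the best point queried. Some convex combination $l$ of the linearizations at $t_-$ and $t_+$ is constant on $[a,b]$. At $t_-$, both linearizations are at least $f(y)-(t_+-t_-)\beta(t_+)\ge f(y)-\eta$. This proves (4). The count follows from $\beta(1)\le f(2b-a)-f(b)$. $\square$

The next lemma adapts the volume argument of [16] to the potential $\Psi$.

**Lemma 2.** *Let $v$ be a $\sigma$-center of a convex set $K$, let $g\ne0$, and let $K'=K\cap\{z:\langle g,z-v\rangle\le0\}$. Then $\Psi(K')\ge\Psi(K)+1/20$.*

**Proof.** By scaling, assume $\sigma=1$. Let $(v,B)$ be the pair defining the center, and let $(v',B')$ be any pair feasible for $K'$. Multiplying $B$ or $B'$ on the right by an orthogonal matrix changes neither the ellipsoid nor $\Psi$. By the singular value decomposition of $B^{-1}B'$, we may thus assume that $B'=BD$ with $D$ positive diagonal. Put

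$$\bar v=\tfrac12(v+v'),\qquad u=\tfrac12(v-v'),\qquad\bar\Psi=\tfrac12\big(\Psi(v,B)+\Psi(v',B')\big).$$

Suppose first that some diagonal entry of $D$ is at most $1/4$. The pair $(\bar v,(B+B')/2)$ is feasible for $K$ by convexity, and $\det\frac{I+D}2\ge\frac54\sqrt{\det D}$. The quadratic part of $\Psi$ is convex, so $\Psi(K)\le\bar\Psi-\ln\frac54$.

Suppose now that $D\succ I/4$. Choose $C$ with $CC^T=BDB^T+uu^T$. We claim that $(\bar v,C)$ is feasible for $K$. The convex hull of the two ellipsoids, shifted by $-\bar v$, has the support function

$$H(\xi)=\max\{\|B^T\xi\|+\langle\xi,u\rangle,\ \|B'^T\xi\|-\langle\xi,u\rangle\}\ge0.$$

Multiplying the inequalities $H(\xi)-\langle\xi,u\rangle\ge\|B^T\xi\|$ and $H(\xi)+\langle\xi,u\rangle\ge\|DB^T\xi\|$ gives

$$H(\xi)^2\ge\langle\xi,u\rangle^2+\xi^TBDB^T\xi=\|C^T\xi\|^2,$$

which proves the claim. Since $D\preceq(I+D^2)/2$, we have

$$\|\bar v\|^2+\|C\|_F^2=\|\bar v\|^2+\|u\|^2+\operatorname{tr}BDB^T\le\tfrac12\big(\|v\|^2+\|v'\|^2+\|B\|_F^2+\|B'\|_F^2\big).$$

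Next,

$$(\det C)^2=|\det B|\,|\det B'|\,\big(1+u^T(BDB^T)^{-1}u\big).$$

Feasibility for $K'$ implies $2\langle g,u\rangle\ge\|DB^Tg\|$. By the Cauchy–Schwarz inequality,

$$u^T(BDB^T)^{-1}u\ge\frac{\langle g,u\rangle^2}{g^TBDB^Tg}\ge\frac{g^TBD^2B^Tg}{4\,g^TBDB^Tg}\ge\frac1{16}.$$

In both cases, then, $\Psi(K)\le\bar\Psi-\frac12\ln\frac{17}{16}$. Hence

$$\Psi(v',B')\ge\Psi(K)+\ln\tfrac{17}{16}-\tfrac1{100}\ge\Psi(K)+\tfrac1{20}.\qquad\square$$

**Lemma 3.** *Whenever line* 5 *is reached, a center exists and satisfies $\|v\|=O(R\sqrt\Lambda)$. A stage contains $O(N\Lambda)$ cuts.*

**Proof.** At line 5 we have $\Gamma>\delta$. So there is a point $z$ with $\|z\|\le R$ and $l(z)<f(x)-\delta$ for all $l\in\mathcal L$. Consider an earlier cut of the same stage, with data $v_i,y_i,l_i,g_i$. By (4), $l_i(v_i)\ge f(y_i)-\eta\ge f(x)-\delta/2$. Therefore

$$\langle g_i,v_i-z\rangle>\delta/2,$$

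and in particular $g_i\ne0$. The space $E$ only grows during a stage, so $\operatorname{dist}(g_i,E)\le\tau$ for the current $E$.

Put $\theta=\delta/(12\Omega)<1$ and $B=\sigma(\theta\Pi_E+\Pi_{E^\perp})$. By (8),

$$\|Bg_i\|\le3\sigma\theta\Omega/R+\sigma\tau\le\delta/2.$$

Thus $(z,B)$ is feasible for $K$, and

$$\Psi(K)\le\frac N2+\dim E\cdot\ln\frac1\theta\le N\ln\frac{20\Omega}\delta=O(N\Lambda).$$

By Lemma 2, at most $20\Psi(K)$ cuts have been made so far in this stage. Finally, $\|v\|^2\le2\sigma^2(\Psi(K)+1/100)=O(R^2\Lambda)$. $\square$

The majorant's dependence on direction is used only in the next lemma. Its proof compares successive distances with a width by means of determinants, as is done for greedy bases in [18].

**Lemma 4.** *Every conjugate step increases $\dim E$ by one. If a stage contains $N$ conjugate steps, then $N=O(N_*\Lambda)$.*

**Proof.** Consider the $i$th conjugate step of a stage. Let $x$ be the point it produces, and put

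$$g'=\nabla l',\qquad q_i=g-g',\qquad\Delta_i=f(y)-f(x)\ge0.$$

The stage starts with gap $2\delta$, so $\sum_i\Delta_i\le2\delta$. By (4),

$$24\sigma\langle g',e\rangle=l'(y)-l'(y-24\sigma e)\le\Delta_i+\eta\le3\delta.$$

Thus $\langle g',e\rangle\le\tau/2$. On the other hand, $\langle g,e\rangle>\tau$, and $e$ is orthogonal to $q_1,\dots,q_{i-1}$. It follows that

$$\operatorname{dist}\big(q_i,\operatorname{span}\{q_1,\dots,q_{i-1}\}\big)>\tau/2.\tag{9}$$

This proves the first assertion.

Again by (4), $g'$ is a $(\Delta_i+\eta)$-subgradient at $y$. Hence (6) and (8) give

$$\langle q_i,h\rangle\le\omega(h)+2\eta+\Delta_i\quad\text{for all }h,\qquad\|q_i\|\le4\Omega/R.\tag{10}$$

Suppose there are $N$ conjugate steps. We may assume $N\ge160^2N_*$. Let $W$ be the subspace in the definition of $N_*$, and put $\rho=80RN^{-3/2}\le RN_*^{-3/2}$. For $h\in W$ with $\|h\|\le\rho$, relations (2), (3), and (8) yield

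$$\omega(h)\le80\Big(\frac{N_*}N\Big)^{3/2}\frac\varepsilon{N_*}\le\frac\varepsilon{2N}\le\eta.$$

By (10),

$$\|\Pi_Wq_i\|\le w_i:=\frac{3\eta+\Delta_i}\rho,\qquad\frac1N\sum_{i=1}^Nw_i\le\frac{5\eta}\rho=\frac\tau4.$$

Let $G$ be the Gram matrix of the vectors $q_i/w_i$. By (9) and the inequality of arithmetic and geometric means,

$$\det G\ge\prod_{i=1}^N\Big(\frac\tau{2w_i}\Big)^2\ge4^N.$$

Write $G=G_1+G_2$, where $G_1$ and $G_2$ are the Gram matrices of the projections onto $W$ and $W^\perp$. The diagonal entries of $G_1$ are at most one, so $\det(I+G_1)\le2^N$ by Hadamard's inequality. The matrix $G_2$ has rank at most $N_*$, and

$$\|G_2\|\le\operatorname{tr}G\le N\Big(\frac{4\Omega\rho}{3\eta R}\Big)^2\le\Big(\frac{214\,\Omega}\varepsilon\Big)^2.$$

The same bounds on rank and norm hold for $(I+G_1)^{-1/2}G_2(I+G_1)^{-1/2}$. Consequently,

$$4^N\le\det(I+G_1+G_2)\le2^N\big(1+(214\,\Omega/\varepsilon)^2\big)^{N_*},$$

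and $N=O(N_*\Lambda)$. $\square$

**Proof of Theorem 1.** The parameter $N$ is doubled only after a stage with $N$ conjugate steps. By Lemma 4, $N=O(N_*\Lambda)$ throughout the run. By Lemmas 3 and 4, a stage has $O(N_*\Lambda^2)$ iterations. Each stage either halves $\Gamma$ or doubles $N$, so there are $O(\Lambda)$ stages. This gives $O(N_*\Lambda^3)$ iterations.

It remains to bound the cost of a linesearch. We have $\|y\|\le\max\{\|x\|,\|v\|\}$, and the segment in line 11 has length at most $24R$. By Lemma 3, all endpoints $a,b$ therefore have norm $O(RN_*\Lambda^3)\le Re^{O(\Lambda)}$. By (7) and (2), $f(2b-a)-f_*\le\Omega e^{O(\Lambda)}$. Since $\eta\ge\varepsilon/(2N)$, Lemma 1 bounds each linesearch by $O(\Lambda)$ calls. $\square$

**Proof of Theorem 2.** Put $m=N_*-1$. By decreasing $c$, we may assume that $m$ exceeds any fixed absolute constant. Define

$$\eta=\frac\varepsilon m,\qquad p=4+\log_2m,\qquad\kappa=14p\eta,\qquad k=\Big\lfloor\frac m{2048p}\Big\rfloor\ge17.$$

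Then $2\kappa k\le\varepsilon$ and $k+1\le m$.

*Step 1: vectors adapted to $\omega$.* Consider the compact symmetric set

$$Q=\{q:\ \langle q,h\rangle\le\eta\text{ whenever }\omega(h)\le\eta\}.$$

Let $E$ be a subspace of dimension at most $m$. Condition (3) fails for $N=m$, so some $h\perp E$ has $\|h\|\le Rm^{-3/2}$ and $\omega(h)>\eta$. Separating $h$ from the convex set $\{\omega\le\eta\}$, we find $q\in Q$ with $\langle q,h\rangle>\eta$. Hence $\operatorname{dist}(q,E)>\varepsilon\sqrt m/R$.

Choose $q_1,\dots,q_k\in Q$ spanning a parallelepiped of maximal $k$-dimensional volume. This volume is positive, and each $q_i$ is a point of $Q$ farthest from the span of the others. The biorthogonal vectors $h_1,\dots,h_k$ in their span therefore satisfy

$$\langle q_i,h_i\rangle=1,\qquad\langle q_j,h_i\rangle=0\ \ (j\ne i),\qquad\|h_i\|\le\frac R{\varepsilon\sqrt m}.\tag{11}$$

For any $h$, put $t(h)=\max_i|\langle q_i,h\rangle|/\eta$. If $t(h)>0$, then $\omega(h/t(h))\ge\eta$. Otherwise a slightly longer vector would contradict the definition of $Q$. By (2),

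$$\omega(h)\ge\frac\eta4\min\{t(h),t(h)^2\}.\tag{12}$$

*Step 2: a local smoothing of the maximum.* For a nonempty list $u=(u_\alpha)$ of at most $m$ numbers, define

$$\psi(u)=\min_{\lambda\in\mathbb R}\Big\{\lambda+\frac\kappa p\sum_\alpha\Big(1+\frac{u_\alpha-\lambda}\kappa\Big)_+^p\Big\}.$$

This function is convex and nondecreasing, and adding a constant to all entries adds that constant to $\psi$. Hence it is 1-Lipschitz in the maximum norm. The optimal $\lambda$ is characterized by

$$\sum_\alpha w_\alpha^{p-1}=1,\qquad w_\alpha=\Big(1+\frac{u_\alpha-\lambda}\kappa\Big)_+ .$$

It follows that $\psi(u)\ge\lambda\ge\max u$. It also follows that deleting entries with $u_\alpha\le\max u-\kappa$ does not change $\psi(u)$. We call this property locality.

We claim that for $\|u'\|_\infty=a$,

$$\psi(u+u')+\psi(u-u')-2\psi(u)\le\min\{2a,\ 220pa^2/\kappa\}.\tag{13}$$

The first bound is the Lipschitz property, and it implies the second if $a\ge\kappa/p$. For $a<\kappa/p$, use the $\lambda$ optimal for $u$ at both points $u\pm u'$. Taylor's formula then bounds the left-hand side by

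$$\frac{pa^2}\kappa\sum_\alpha\Big(w_\alpha+\frac1p\Big)^{p-2}.$$

A term with $w_\alpha\ge1/4$ is at most $4e^4w_\alpha^{p-1}$. Any other term is at most $2^{2-p}\le1/m$. The sum is thus at most $4e^4+1<220$, which proves (13).

*Step 3: a random function of the class.* Call the $2k^2$ affine functions

$$u_{i,\zeta,j}(x)=\frac\zeta8\langle q_i,x\rangle+2\kappa j,\qquad1\le i\le k,\quad\zeta=\pm1,\quad0\le j<k,$$

*pieces*, and call $i$ the index of a piece. Form a random set $P$ independently over the indices. With probability $1/2$ it contains no piece with index $i$. Otherwise it contains exactly one, chosen uniformly. Each piece thus has probability $1/(4k)$. Define

$$f_P(x)=\psi\big(-2\varepsilon,\ (u(x))_{u\in P}\big).$$

Apply (13) with $a\le\eta t(h)/8$. The second difference of $f_P$ with step $h$ is at most $\frac\eta4\min\{t(h),t(h)^2\}$. By (12), $f_P$ satisfies (1). It is convex with second differences of order $\|h\|^2$, so it is differentiable.

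Adding entries cannot decrease $\psi$, so $f_P\ge\psi(-2\varepsilon)=-2\varepsilon+\kappa/p$. At the point

$$x_P=-32\varepsilon\sum_{u_{i,\zeta,j}\in P}\zeta h_i,$$

every piece of $P$ is at most $-3\varepsilon\le-2\varepsilon-\kappa$. By locality, $x_P$ is a minimizer, and $\min f_P=-2\varepsilon+\kappa/p<-\varepsilon$. The terms of the sum are independent and symmetric, so (11) gives

$$\mathbb E\|x_P\|^2\le512\,kR^2/m\le R^2/16.$$

Thus $f_P\in\mathcal F(\omega,R)$ with probability at least $15/16$. Every $\varepsilon$-solution has $f_P(\hat x)<0$. Fixing the random bits of the method, we obtain a deterministic method with

$$\Pr\{f_P(\hat x)<0\}\ge\frac23\cdot\frac{15}{16}=\frac58.\tag{14}$$

Extend this method arbitrarily so that it makes exactly $T$ queries and gives an output on every sequence of answers.

Note that $f_P$ attains its minimum on every nonempty polyhedron $X$. By monotonicity and locality, this amounts to minimizing $\psi(-2\varepsilon,r)$ over the vectors $r=(r_u)_{u\in P}$ such that, for some $x\in X$, $r_u\ge\max\{u(x),-3\varepsilon\}$ for all $u\in P$. These vectors form a closed polyhedron, on which $\psi$ is coercive.

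*Step 4: replacing the oracle by short advice.* For $y\in\mathbb R^n$ and $\gamma\in\mathbb R$, define the *slab*

$$S(y,\gamma)=\{\text{pieces }u:\ \gamma-\kappa\le u(y)\le\gamma\}.$$

A slab contains at most one piece for each pair $(i,\zeta)$.

Let $X$ be a query. For $y\in X$, the slab is determined by the signs of $4k^2$ affine functions of $(y,\gamma)$, a point in a space of dimension at most $d+1$. A family of $M$ affine functions on $\mathbb R^{d+1}$ has at most $(2M+1)^{d+1}$ sign patterns. This is the standard count of faces of a hyperplane arrangement. Hence $X$ gives rise to at most

$$J=(3k)^{2(d+1)}$$

slabs. For every $X$, fix a list of them of length $J$, with repetitions if necessary. These lists do not depend on $P$.

Let $y$ be the point returned for $f_P$ and $X$. Let $\gamma$ be the largest of $-2\varepsilon$ and the values $u(y)$, $u\in P$, and put $S=S(y,\gamma)$. All pieces of $P\setminus S$ are strictly below $\gamma-\kappa$ at $y$. By locality, $f_{P\cap S}=f_P$ in a neighborhood of $y$. For a convex function, being the least-norm minimizer on $X$ is a local property. Therefore the oracle gives the same answer for $f_{P\cap S}$ as for $f_P$.

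For each advice string $(j_1,\dots,j_T)\in\{1,\dots,J\}^T$, consider the following simulation. At query $r$, it opens slab number $j_r$ in the list for that query, say $S$. It learns $P\cap S$ and gives the method the oracle's answer for $f_{P\cap S}$. By the preceding paragraph, for every $P$ some advice string reproduces the true run.

*Step 5: a fixed advice string rarely succeeds.* If $T>k/2$, the theorem holds, so assume $T\le k/2$. Fix an advice string. Each opened slab is then determined by the earlier observations. Call an index *discovered* if a piece of $P$ with that index has appeared in an opened slab.

Conditionally on the observations, the choices for different indices remain independent. For an undiscovered index, the law is the original one conditioned on avoiding the opened pieces. That event has probability at least $1/2$. Thus each unopened piece with this index has conditional probability between $1/(4k)$ and $1/(2k)$.

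A new slab therefore discovers each undiscovered index with conditional probability at most $1/k$. If $V$ is the final number of discovered indices, then

$$\mathbb E\,(8/7)^V\le\Big(1+\frac1{7k}\Big)^{kT}\le e^{T/7}.$$

Let $\hat x$ be the output of the simulation. For each undiscovered $i$, choose $\zeta$ with $\zeta\langle q_i,\hat x\rangle\ge0$. At least $k-T\ge k/2$ of the pieces $u_{i,\zeta,j}$ are unopened, and all of them are nonnegative at $\hat x$. With conditional probability at least $1/8$, one of them belongs to $P$, and then $f_P(\hat x)\ge0$. Hence, for this advice string,

$$\Pr\{f_P(\hat x)<0\}\le\mathbb E\,(7/8)^{k-V}\le(7/8)^ke^{k/14}\le e^{-k/17}.$$

Summing over all advice strings and using (14), we obtain $J^Te^{-k/17}\ge5/8$. Since $k\ge17$, this gives

$$(d+1)T\ge\frac k{68\ln(3k)}.$$

The definition of $k$ completes the proof. $\square$

The corollary follows from Theorems 1 and 2, because $\ln(2N_*)=O(\Lambda)$.

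**Proof of Theorem 3.** We use the gap as an accuracy certificate in the sense of [19]. By the minimax theorem, $\Gamma\le\varepsilon$ yields a convex combination $\bar l$ of the functions in $\mathcal L$ with $\bar l\ge f(x)-\varepsilon$ on the ball of radius $R$. This $\bar l$ is a convex combination of linearizations $u\mapsto\langle u,Az_i-b\rangle-\phi(z_i)$, where the $z_i$ are the computed maximizers.

Let $\bar z$ be the same combination of the $z_i$, and put $r=A\bar z-b$. Convexity of $\phi$ gives $\bar l(u)\le\langle u,r\rangle-\phi(\bar z)$. Minimizing over the ball, we obtain

$$f(x)+\phi(\bar z)+R\|r\|\le\varepsilon.$$

On the other hand,

$$f(x)+\phi(\bar z)\ge f(x_*)+\phi(\bar z)\ge\langle x_*,r\rangle\ge-R\|r\|/2.$$

Both estimates follow. $\square$

If no stopping guarantee is required, the two inputs of CDE can be removed as well. The accuracy appears only in line 2, so set it to zero there. Run one copy of the method for each radius $2^a$, $a\in\mathbb Z$. In round $j\ge1$, give one oracle call to each running copy for which $1+a^2$ divides $j$. The first $j$ rounds then use at most $4j$ calls. Some copy has a radius in $[R,2R]$, and by (2) and the doubling condition, doubling $R$ multiplies $N_*$ and $\Omega$ by at most four. Consequently, for all $\omega,R,\varepsilon$ and every $f\in\mathcal F(\omega,R)$, the best point found is an $\varepsilon$-solution after

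$$O\big((1+\ln^2R)\,N_*\Lambda^4\big)$$

first-order calls.

We have not tried to minimize the powers of $\Lambda$, and an iteration of CDE requires much more arithmetic than an iteration of the methods in [1]. Convexity is essential in (6), so these results do not extend the nonconvex estimates of [1].
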